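# How Close Bayesian Network Classifiers Come to Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete Bayesian network classifier is equivalent to a logistic regression model if its structure satisfies a condition of Wettig, Grünwald, Roos, Myllymäki and Tirri. We extend their theorem to every structure, provided the children of the class variable have at least as many values as the class. For two classes this is no restriction. The network then reproduces every distribution of the logistic model exactly, except on a few cells of certain cliques, and this exceptional set has the best possible order of size. For a fixed graph violating the condition, a fixed number of classes and $n$-valued features, its worst-case probability is $\Theta(n^{-\omega})$, where $\omega$ is a clique number computable in polynomial time. In the same setting, the smallest complete data set on which the two models have different optimal conditional likelihoods has $\Theta(n^{\omega})$ records. Below a constant multiple of $n^\omega$ records, a logistic optimum can be converted in polynomial time into globally optimal network parameters.

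## 1 Introduction

When a Bayesian network is used for classification, it is natural to choose its parameters by maximizing the conditional likelihood of the class [Friedman et al., 1997; Greiner and Zhou, 2002]. The obstacle is that every probability table must be normalized. Dropping this requirement leaves a logistic regression model, whose log-likelihood is concave. Wettig et al. [2003, Thm. 3] proved that dropping it does not enlarge the model if the structure satisfies a graphical condition (Condition 1 below). Their theorem no longer applies once a single node violates that condition.

We treat arbitrary structures, with discrete variables and complete data. Our constructions assume that certain children of the class variable have at least $K$ values, where $K$ is the number of classes. The assumption always holds for $K=2$, and it is vacuous under Condition 1.

The main result (Thm. 1) says that a violation can be repaired at a distance. It suffices to give up $K$ cells in the table of any clique of children that lies downstream of the violating node. At all other inputs, the network reproduces any given logistic model exactly. If all features have at least $K+2$ values, our condition on the location of these cells is also necessary. The theorem of Wettig et al. is the case in which no cell is given up.

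Two further results measure the cost of the repair by a single number, the *width* $W$ of the network. Under any input distribution, the two models can be made to agree outside a set of probability $O(1/W)$, and they agree on every sample smaller than a constant multiple of $W$ (Thm. 2). Both orders are optimal for each individual structure violating Condition 1 (Thm. 3). The constants depend only on the graph and on $K$.

That Bayesian network classifiers are submodels of logistic regression goes back at least to Heckerman and Meek [1997]. Roos et al. [2005] restate the equivalence theorem in terms of perfect graphs. Guo et al. [2005] use the same renormalization for margin-based training and argue informally that it fails for the remaining structures, for which their method guarantees only subnormalized tables. Varando et al. [2015] characterize the decision functions of classifiers without V-structures among the predictors. These equivalence results concern the whole input space and restrict the graph. Our contribution is to determine how much of the equivalence survives for the other graphs. One stage of our construction is the renormalization of Wettig et al., and other borrowed tools are identified where they are used.

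Section 2 defines the two models and Section 3 defines the width. Section 4 states the results, Section 5 discusses their scope, and Appendix A contains the main proofs.

## 2 Bayesian Network Classifiers and Their L-models

Let $\mathcal B$ be a directed acyclic graph on a class variable $X_0$ and features $X_1,\dots,X_{M'}$. The class takes values $y\in\{1,\dots,K\}$, with $K\ge2$. Feature $X_i$ takes values in $\{1,\dots,n_i\}$, with $n_i\ge 2$. We identify variables with their indices and write $x$ for a feature vector. For a set $T$ of features, $x_T$ is the restriction of $x$ to $T$, and $n_T=\prod_{i\in T}n_i$.

A *child* always means a child of the class. The children are $1,\dots,M$, numbered so that arcs between them go from lower to higher indices. For a child $k$, let $A_k$ be its set of parents other than the class, and let $F_k=A_k\cup\{k\}$. Let $F_0$ be the set of parents of the class.

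The model $\mathcal M^{\mathcal B}$ consists of the conditional distributions
$$P_\theta(y\mid x)\ \propto\ \theta_0(y\mid x_{F_0})\prod_{k=1}^M\theta_k(x_k\mid y,x_{A_k}),\tag{1}$$
where the $\theta_k$ are strictly positive conditional probability tables. The tables of all other nodes cancel.

The *L-model* $\mathcal M^L$ of Wettig et al. consists of the distributions
$$P_f(y\mid x)\ \propto\ \exp f(y,x),\qquad f(y,x)=\sum_{k=0}^M f_k(y,x_{F_k}),\tag{2}$$
where the $f_k$ are arbitrary real tables. This is logistic regression on indicator covariates. Taking $f_k=\ln\theta_k$ shows that $\mathcal M^{\mathcal B}\subseteq\mathcal M^L$. We put $\|f\|=\sum_k\max|f_k|$, and say that $\theta$ *agrees with $f$ at $x$* if $P_\theta(\cdot\mid x)=P_f(\cdot\mid x)$.

For $a\in\mathbb R^K$, define the seminorm $\operatorname{osc}(a)=\max_y a_y-\min_y a_y$. Writing $f(x)$ for the vector $(f(y,x))_y$, we get from (2) that
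$$|\ln P_f(y\mid x)-\ln P_g(y\mid x)|\le\operatorname{osc}\big(f(x)-g(x)\big).\tag{3}$$

For a data set $D$ of $N$ complete records $(y,x)$, the conditional log-likelihood $\ell(D;\theta)$ is the sum of $\ln P_\theta(y\mid x)$ over the records. We define $\ell(D;f)$ likewise; it is concave in $f$. *Polynomial time* means a number of arithmetic operations, exponentials and logarithms that is polynomial in $N$ and in the total size of the tables.

## 3 The Width of a Network

A child $j$ is *covered by* $i$ if $A_j\subseteq F_i$, where $i$ is either $0$ or a child belonging to $A_j$. If there is no such $i$, then $j$ is *uncovered*. In these terms, the hypothesis of Wettig et al. reads as follows.

**Condition 1.** Every child is covered.

Let $j$ be uncovered. A *host* of $j$ is a child $k$ with $A_j\subseteq A_k$; in particular, $j$ is its own host. The *region* $U_j$ consists of the hosts of $j$ and all children reachable from them along directed paths of children. A region is *minimal* if it properly contains no other region. A *clique* is a nonempty set of pairwise adjacent nodes.

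**Definition 1.** If $\mathcal B$ violates Condition 1, its *width* is
$$W=\min_{j\text{ uncovered}}\ \max\{\,n_T: T\subseteq U_j\text{ is a clique}\,\}.\tag{4}$$
We write $d$ for the number of distinct minimal regions.

Thus $d$ is at most the number of uncovered children. If all features have $n$ values, then $W=n^\omega$, where $\omega$ is the smallest clique number of a region.

**Lemma 1.** *Let $j$ be uncovered.*

*(a) $A_j\cap U_j=\emptyset$. For every $k\in\{0,\dots,M\}\setminus U_j$, we have $F_k\cap U_j=\emptyset$ and $A_j\not\subseteq F_k$.*

*(b) If $U_j$ is minimal, then $F_k\cap U_j$ is a clique for every $k\in U_j$.*

*Proof.* (a) A member of $A_j$ is a parent of every host, so by acyclicity it is not in $U_j$. The set $F_0$ contains no child, and it does not contain $A_j$ because $j$ is uncovered. A child $k\notin U_j$ has no parent in $U_j$, so $F_k\cap U_j=\emptyset$. If $A_j\subseteq F_k$, then either $k\in A_j$ and $k$ covers $j$, or $k$ is a host. Both are excluded.

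(b) Suppose otherwise. Let $k\in U_j$ be the smallest node for which $F_k\cap U_j$ contains two nonadjacent nodes $a,b$. Both lie in $A_k$. If some $i$ covered $k$, we would have $a,b\in F_i$ and $i<k$, and (a) would give $i\in U_j$. This contradicts the choice of $k$, so $k$ is uncovered.

Every host of $k$ has the parent $a\in U_j$, whence $U_k\subseteq U_j$. But $a\notin U_k$ by (a), so $U_j$ is not minimal. ∎

The minimum in (4) is attained at a minimal region $U$. Every clique in $U$ is contained in $F_k\cap U$, where $k$ is its last node. By Lemma 1(b), a clique maximizing $n_T$ is therefore found among the sets $F_k\cap U$. Hence $W$ and $\omega$ can be computed in polynomial time.

## 4 Main Results

Our constructions use the following assumption.

**Assumption A.** Every child that belongs to some region has at least $K$ values.

A *marking* consists of a family $\mathcal T$ of nonempty sets of features, together with one feature vector $p^y$ for each class $y$, called its *prototype*. We require $p^1_k,\dots,p^K_k$ to be distinct whenever $k$ belongs to a region, which Assumption A makes possible. A vector $x$ is *marked* if $x_T=p^y_T$ for some $T\in\mathcal T$ and some $y$. Thus at most $K$ of the $n_T$ cells of each $T$ are marked.

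**Condition 2.** Every region contains a clique that belongs to $\mathcal T$.

For $\mathcal T=\emptyset$, this is Condition 1. Put
$$H=2\|f\|+(2M+1)\ln 2K.\tag{5}$$

**Theorem 1.** *Let $\mathcal B$ be any structure satisfying Assumption A, and fix a marking.*

*(a) If Condition 2 holds, then for every $f$ one can compute in polynomial time a $\theta$ that agrees with $f$ at every unmarked $x$. At marked $x$, it satisfies $|\ln P_\theta(y\mid x)-\ln P_f(y\mid x)|\le M^2H$ for all $y$.*

*(b) If Condition 2 fails and every feature has at least $K+2$ values, then there is an $f$ with which no $\theta$ agrees at all unmarked $x$.*

Under Condition 1 there are no regions. Assumption A is then vacuous, and part (a) with $\mathcal T=\emptyset$ gives $\mathcal M^{\mathcal B}=\mathcal M^L$.

For other structures, part (a) reduces discriminative learning exactly to logistic regression on any data set, however large, that avoids the marked cells. Adapting the marking to the data gives a guarantee for all data sets.

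**Theorem 2.** *Let $\mathcal B$ violate Condition 1 and satisfy Assumption A, and let $f$ be arbitrary.*

*(a) For every distribution $\mu$ on feature vectors, some $\theta$ agrees with $f$ outside a set of $\mu$-probability at most $Kd/W$.*

*(b) For every data set $D$ of $N$ records, one can compute in polynomial time a $\theta$ that agrees with $f$ on all but at most $\lfloor KdN/W\rfloor$ records and satisfies*
$$\ell(D;\theta)\ \ge\ \ell(D;f)-M^2H\,\lfloor KdN/W\rfloor .$$

*In particular, if $N<W/(Kd)$, then $\sup_\theta\ell(D;\theta)=\sup_f\ell(D;f)$, and an optimal or $\varepsilon$-optimal $f$ is converted into an optimal or $\varepsilon$-optimal $\theta$.*

**Example 1.** Take two classes and features with 20 values. Let the children form a path $X_1\to\dots\to X_M$, with $M\ge4$, and add the arcs that make the last four a clique. Give $X_1$ one more parent, adjacent to no other node. Then $X_1$ is the only uncovered child, $d=1$ and $W=20^4$.

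However long the path is, logistic regression finds the optimal conditional likelihood of this network on every data set with fewer than 80,000 records. It also does so on any larger data set whose table for the last four children has two empty cells differing in all four coordinates.

**Remark.** A simpler repair uses the folklore device of a dummy value. At each uncovered node $j$, scale the table down by a constant and give the leftover probability to the least probable value of $X_j$. This needs no assumption on cardinalities, but its guarantee is only $\sum_j1/n_j$. In Example 1 that is $1/20$, compared with $1/80{,}000$ from Theorem 2.

The next theorem shows that no other repair can improve the order of Theorem 2. Let $s=\max_k|A_k|$ and $n_{\min}=\min_i n_i$.

**Theorem 3.** *Let $\mathcal B$ violate Condition 1, with arbitrary cardinalities.*

*(a) There is an $f$ with $\|f\|\le1$ such that every $\theta$ disagrees with $f$ on at least a fraction $(1-1/n_{\min})^s/W$ of all feature vectors.*

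*(b) There is a data set $D$ of at most $2^{s+1}KMW$ records on which the L-model has a maximizer $f^*$ with $\|f^*\|\le 1$, and*
$$\sup_\theta\ell(D;\theta)\ \le\ \ell(D;f^*)-\frac1{225M^2}.$$

Theorems 2 and 3 together give the following.

**Corollary 1.** *Fix $K$ and a graph violating Condition 1, and let all features have $n\ge K$ values. With constants depending only on $K$ and the graph:*

1. *The unavoidable probability of disagreement, $\sup_{\mu,f}\inf_\theta\mu\{x:P_\theta(\cdot\mid x)\ne P_f(\cdot\mid x)\}$, is $\Theta(n^{-\omega})$.*
2. *The smallest data set with $\sup_\theta\ell(D;\theta)<\sup_f\ell(D;f)$ has $\Theta(n^{\omega})$ records.*
3. *The largest loss per record against bounded logistic parameters, $\sup_D\frac1N\big[\max_{\|f\|\le1}\ell(D;f)-\sup_\theta\ell(D;\theta)\big]$, is $\Theta(n^{-\omega})$.*

**Remark.** For $K\ge3$, the number $K$ in Assumption A cannot be lowered to $K-1$. Let the children be $X_1,X_2$, with further arcs $X_3\to X_1\to X_2$. Take $n_3=K$ and $n_1=K-1$, so that $W=(K-1)n_2$. Let $f(y,x)=\mathbf 1[y=x_3]\ln2$.

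Suppose $\theta$ agrees with $f$ at all $x$ having some fixed value $x_2$. At these $x$, the product in (1) equals $\lambda(x_1,x_3)e^{f(y,x)}$ for some function $\lambda$. Solving for $\theta_1$ and summing over $x_1$ gives
$$1-\tfrac12\mathbf 1[y=x_3]=\sum_{x_1}\frac{\lambda(x_1,x_3)}{\theta_0(y)\,\theta_2(x_2\mid y,x_1)}.$$
As a matrix indexed by $(y,x_3)$, the left side has rank $K$ and the right side has rank at most $K-1$, a contradiction. So every $\theta$ disagrees with $f$ on at least a fraction $1/(K(K-1))$ of the inputs, however large $W$ is.

## 5 Concluding Remarks

Under Assumption A, the distance between a Bayesian network classifier and logistic regression is governed by the cliques downstream of the violations of Condition 1. This gives a training method for any such network: fit the L-model, mark rarely used cells, and convert. The conversion preserves class probabilities at unmarked inputs, so it can equally be applied after regularized or margin-based training.

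The results have three limitations. The bounds of Theorem 2 are informative only when $W>Kd$, and they match Theorem 3 only up to factors depending on the graph and on $K$. When some records are marked, the likelihood bound depends on $\|f\|$, although the bound on the number of disagreements does not. Finally, we optimize in the L-model and make no claim about local search in the original parameters. The leading constants, and the correct order when Assumption A fails, are not determined here.

## A Proofs

### Proof of Theorem 1(a)

We first add to $f$ a function that vanishes at unmarked inputs, spread over the tables as a telescoping sum. This makes some tables so strongly dependent on the class that they can be normalized by factors not involving $y$. Such factors cancel in (1), so these tables can absorb the normalizers of the uncovered nodes.

**Stage 1: the telescoping sum.** Let $I_T(y,x)=\mathbf 1[x_T=p^y_T]$, and write $I_k$ for $I_{\{k\}}$.

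For each uncovered $j$, choose a clique $T_j=\{t_1<\dots<t_m\}\in\mathcal T$ inside $U_j$. Choose also a directed path of children $k_1\to\dots\to k_r=t_1$ that starts at a host of $j$, where $1\le r=r_j\le M$. The path lies in $U_j$. Assign the following increments:
$$\begin{aligned}
&i\,I_{k_i}-(i-1)\,I_{k_{i-1}}&&\text{to node }k_i,\quad 1\le i\le r,\\
&r\,\big(I_{\{t_1,\dots,t_i\}}-I_{\{t_1,\dots,t_{i-1}\}}\big)&&\text{to node }t_i,\quad 2\le i\le m.
\end{aligned}$$
For $i=1$, the first line means $I_{k_1}$. An increment assigned to $k$ depends only on $y$ and $x_{F_k}$. The increments for $j$ sum to $r_jI_{T_j}$.

Let $b_k$ be the total assigned to $k$ over all $j$, with $b_k=0$ if nothing is assigned. Define
$$g=\sum_{k=0}^M(f_k+Hb_k)=f+H\sum_{j\text{ uncovered}}r_jI_{T_j}.$$
Then $g=f$ at unmarked $x$, and $0\le g-f\le M^2H$ everywhere. By (3), it suffices to find $\theta$ with $P_\theta=P_g$.

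Call a child *free* if it lies on one of the chosen paths. An increment of the second kind at node $k$ is nonpositive, and it vanishes at $(y,x)$ if $x_k=p^y_k$. When $x_k=p_k^y$, an increment of the first kind is at least $1$ for class $y$. It is at most $0$ for every other class, because the prototypes are distinct at $k$. Therefore:

- **(P1)** If $k$ is not free, then $b_k\le0$, and $b_k(y,x)=0$ whenever $x_k=p_k^y$.
- **(P2)** If $k$ is free and $x_k=p_k^y$, then $b_k(y,x)\ge1$, and $b_k(y',x)\le0$ for all $y'\neq y$.

**Stage 2: the children that are not free.** This stage adapts the renormalization of Wettig et al. [2003]. Start with working tables $a_k=f_k$ for $0\le k\le M$, and visit the non-free children in decreasing order.

At node $k$, write $v$ for a value of $X_k$ and $u$ for a configuration of $A_k$. Let $\lambda_k$ be the average of the uniform distribution on the values of $X_k$ and the empirical distribution of $p_k^1,\dots,p_k^K$. It is positive, and $\lambda_k(p_k^y)\ge1/(2K)$ for all $y$. Set
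$$\begin{aligned}
c_k(y,u)&=\ln\sum_v\lambda_k(v)\exp\big[(a_k+Hb_k)(y,v,u)\big],\\
\theta_k(v\mid y,u)&=\lambda_k(v)\exp\big[(a_k+Hb_k)(y,v,u)-c_k(y,u)\big].
\end{aligned}$$
The table $\theta_k$ is positive and normalized.

Now add $c_k$ to one table $a_i$. If $k$ is covered, let $i$ be a node that covers it. If $k$ is uncovered, let $i$ be the first node of the path chosen for $k$. In both cases $A_k\subseteq F_i$, so $a_i$ remains a function of $(y,x_{F_i})$. Moreover, $i$ has not been visited, since either $i<k$ or $i$ is free. Each visit therefore preserves the identity
$$\sum_{k\text{ visited}}\ln\theta_k+\sum_{k\text{ unvisited}}(a_k+Hb_k)=g+(\text{a function of }x\text{ alone}).\tag{6}$$

By (P1),
$$-\max|a_k|-\ln2K\ \le\ c_k\ \le\ \max|a_k|,$$
where the lower bound comes from the term $v=p_k^y$. So each visit increases the sum of $\max|a_i|$ over the unvisited nodes by at most $\ln 2K$. At the end of the stage, every free $k$ satisfies
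$$\max|a_k|\le\|f\|+M\ln2K.\tag{7}$$

**Stage 3: the free children.** Fix a free $k$ and a configuration $u$, and put $\phi(y,v)=(a_k+Hb_k)(y,v,u)$. By (P2), (5) and (7),
$$\phi(y,p_k^y)-\phi(y',p_k^y)\ge\ln2K\qquad\text{for }y'\ne y.$$
Let $E$ be the $K\times K$ matrix with zero diagonal and off-diagonal entries
$$E_{y'y}=\exp\big[\phi(y',p_k^y)-\phi(y,p_k^y)\big].$$
Its entries are nonnegative, and its row sums are at most $(K-1)/(2K)<1/2$.

Choose $\varepsilon>0$ so small that, for all $y$,
$$\rho_y:=\varepsilon\sum_{v\notin\{p_k^1,\dots,p_k^K\}}e^{\phi(y,v)}\le\tfrac12 .$$
The map $\alpha\mapsto\mathbf 1-\rho-E\alpha$ is a contraction in the maximum norm, and it sends $[0,1]^K$ into $(0,1]^K$. Hence the linear system $\alpha+E\alpha=\mathbf 1-\rho$ has a unique solution, and that solution is positive.

Put $\lambda(p_k^y)=\alpha_ye^{-\phi(y,p_k^y)}$ for each $y$, and $\lambda(v)=\varepsilon$ for all other $v$. Define
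$$\theta_k(v\mid y,u)=\lambda(v)e^{\phi(y,v)}.$$
Then $\sum_v\theta_k(v\mid y,u)=(\alpha+E\alpha+\rho)_y=1$. Also, $\ln\theta_k-(a_k+Hb_k)$ does not depend on $y$.

Finally, let $\theta_0(y\mid x_{F_0})\propto\exp a_0(y,x_{F_0})$. Its normalizer does not depend on $y$ either, so (6) gives $P_\theta=P_g$. The construction uses graph searches, table operations, and one $K\times K$ linear system for each pair $(k,u)$, so it takes polynomial time. ∎

### Proof of Theorem 2

Let $\mathcal T$ contain, for each minimal region, one clique in it that maximizes $n_T$. Then $|\mathcal T|\le d$, and $n_T\ge W$ for all $T\in\mathcal T$. Every region contains a minimal one, so Condition 2 holds.

Choose independent uniform shifts $\xi_i\in\{1,\dots,n_i\}$, and let $p_i^y\equiv\xi_i+y\pmod{n_i}$. By Assumption A this defines a marking. Each $p^y$ is uniformly distributed. The $\mu$-probability of the marked set is at most
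$$Z=\sum_{T\in\mathcal T}\sum_y\mu\{x:x_T=p_T^y\},\qquad\text{and}\qquad \mathbb E Z=\sum_{T\in\mathcal T}\frac K{n_T}\le\frac{Kd}W.$$
Some choice of shifts therefore has $Z\le Kd/W$, and Theorem 1(a) gives part (a).

For part (b), let $\mu$ be the empirical distribution of the feature vectors in $D$. We find the shifts by the method of conditional expectations [Alon and Spencer, 1992]: fix them one at a time, each time minimizing the conditional expectation of $Z$. This expectation is $1/N$ times a sum over sets $T$, classes and records. Each summand is a product over $i\in T$, whose factor is an indicator if $\xi_i$ is already fixed and $1/n_i$ otherwise. It can thus be computed in polynomial time.

At most $\lfloor KdN/W\rfloor$ records end up marked, and Theorem 1(a) gives both bounds in (b). The last assertion follows because $\mathcal M^{\mathcal B}\subseteq\mathcal M^L$. ∎

### A test set for the lower bounds

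Fix an uncovered $j$ whose region $U=U_j$ is minimal. Put $A=A_j$, and $C_k=F_k\cap U$ for $k\in U$. Write $x=(z,w)$, where $w=x_U$ and $z$ lists the other features. By Lemma 1, the $C_k$ are cliques and $x_A$ is part of $z$.

From now on, for a given $\theta$, let
$$g=\sum_{k=0}^M\ln\theta_k,\qquad g_{\rm out}=\sum_{k\in\{0,\dots,M\}\setminus U}\ln\theta_k .$$
By Lemma 1(a), $g_{\rm out}$ depends only on $(y,z)$, and each of its terms omits some variable of $A$. Summing out the variables of $U$ in decreasing order gives
$$\sum_w e^{g(y,z,w)}=e^{g_{\rm out}(y,z)}.\tag{8}$$

Let $Q$ be the set of $z$ with $z_i\in\{1,2\}$ for $i\in A$ and $z_i=1$ otherwise. Let $R$ be the set of $w$ that, for some $k\in U$, equal $1$ outside $C_k$. Define
$$\sigma(z)=\prod_{i\in A}(-1)^{z_i},\qquad f^*(y,x)=\sigma(z)\,\mathbf 1[y=1]\ln2 .$$
Since $A\subseteq F_j$, the function $f^*$ has the form (2) with a single nonzero table, and $\|f^*\|=\ln 2$. It does not depend on $w$.

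**Lemma 2.** *For every $\theta$ there is an $x\in Q\times R$ with $\operatorname{osc}(g(x)-f^*(x))\ge(\ln2)/(3M)$.*

*Proof.* Each term of $g_{\rm out}$ omits a variable of $A$, so $\sum_{z\in Q}\sigma(z)g_{\rm out}(z)=0$. The vector $\sum_{z\in Q}\sigma(z)f^*(z)$ has oscillation $|Q|\ln2$. By the triangle inequality, some $z\in Q$ satisfies
$$\operatorname{osc}\big(g_{\rm out}(z)-f^*(z)\big)\ge\ln2 .$$

Fix this $z$ and put $h(w)=g(z,w)-f^*(z)\in\mathbb R^K$. By (8), $g_{\rm out}(z)-f^*(z)=\ln\sum_we^{h(w)}$ in each coordinate. If $h(w)_y-h(w)_{y'}\le c$ for all $w$, then the corresponding coordinates of this sum also differ by at most $c$. Hence $\operatorname{osc}h(w)\ge\ln2$ for some $w$.

It remains to move from $w$ to a point of $R$. Let $w^T$ be $w$ with all coordinates outside $T$ reset to $1$. We use a version of the clique–separator formula for decomposable models (see [Lauritzen, 1996]):
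$$h(w)=h(w^\emptyset)+\sum_{k\in U}\big[h(w^{C_k})-h(w^{C_k\setminus\{k\}})\big].\tag{9}$$
As $h$ is a constant plus a sum of functions of the $w_{C_l}$, $l\in U$, it suffices to check (9) for a function of a single $w_{C_l}$. For such a function, the brackets with $k\notin C_l$ vanish. For $k\in C_l$ we have $C_k\cap C_l=\{i\in C_l:i\le k\}$, because $C_l$ is a clique. The remaining brackets therefore telescope, which proves (9).

The right side of (9) evaluates $h$ at most $2M+1\le3M$ times, always at points of $R$. One of these points has oscillation at least $(\ln 2)/(3M)$. ∎

### Proof of Theorem 1(b)

Some region contains no clique from $\mathcal T$, so neither does a minimal region $U$ inside it. Every feature has at least $K+2$ values. We may therefore relabel the values so that no prototype uses $1$ or $2$ in any coordinate.

Form $Q\times R$ for this $U$. A vector in $Q\times R$ takes only the values $1$ and $2$ outside some $C_k$. If it were marked through $T\in\mathcal T$, then $T\subseteq C_k$, and $T$ would be a clique in $U$. So all of $Q\times R$ is unmarked. By Lemma 2, every $\theta$ disagrees with $f^*$ somewhere on this set. ∎

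### Proof of Theorem 3

Use the notation of the test set, with a minimal region $U$ that attains (4). Then $n_{C_k}\le W$ for all $k\in U$.

**(a)** Let $V$ be the space of real functions of $x_A$ spanned by those that omit at least one variable. Its dimension is $n_A-\prod_{i\in A}(n_i-1)$.

Take any set of more than $\dim V$ configurations of $A$. The functions that coincide on this set with some member of $V$ form a proper linear subspace. There are finitely many such sets, so we can choose a function $\varphi$ of $x_A$, with values in $[0,1]$, outside all these subspaces. Let $f(y,x)=\varphi(x_A)\mathbf 1[y=1]$.

Given $\theta$, put
$$h(z,w)=g(1,z,w)-g(2,z,w)-\varphi(z_A).$$
Wherever $h\ne0$, $\theta$ disagrees with $f$. If $h(z,\cdot)$ vanishes identically, then (8) gives
$$g_{\rm out}(1,z)-g_{\rm out}(2,z)=\varphi(z_A).$$
With the coordinates of $z$ outside $A$ held fixed, the left side belongs to $V$. The equality then holds for at most $\dim V$ of the $n_A$ values of $z_A$. So $h(z,\cdot)$ is a nonzero function for at least a fraction $\prod_{i\in A}(1-1/n_i)\ge(1-1/n_{\min})^s$ of all $z$.

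For each such $z$, the function $h(z,\cdot)$ is a sum of functions of the $w_{C_k}$. By Lemma 3 below, it is nonzero on at least a fraction $1/W$ of all $w$. This proves (a).

**(b)** For each $x\in Q\times R$, include $m_y(x)$ copies of the record $(y,x)$, where
$$(m_1,\dots,m_K)=\begin{cases}(2,1,\dots,1)&\text{if }\sigma(z)=1,\\(1,2,\dots,2)&\text{if }\sigma(z)=-1.\end{cases}$$
Since $|Q|\le2^s$ and $|R|\le MW$, there are at most $2^{s+1}KMW$ records. The distribution $P_{f^*}$ equals the empirical conditional distribution, so $f^*$ is a maximizer.

Given $\theta$, let $t_y(x)=\ln[P_\theta(y\mid x)/P_{f^*}(y\mid x)]$. Then $\sum_ym_y(x)(e^{t_y(x)}-1)=0$, and hence
$$\ell(D;f^*)-\ell(D;\theta)=\sum_{x\in Q\times R}\sum_ym_y(x)\,\psi(t_y(x)),\qquad\psi(t)=e^t-1-t\ge0 .$$
The vectors $t(x)$ and $g(x)-f^*(x)$ have the same oscillation. By Lemma 2, some pair $(y,x)$ therefore has $|t_y(x)|\ge\tau:=(\ln2)/(6M)$.

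The function $\psi$ increases with $|t|$ on each side of zero, and $\psi(t)\ge t^2/3$ for $|t|\le1$. So the sum is at least $\tau^2/3=(\ln 2)^2/(108M^2)\ge1/(225M^2)$. ∎

The last lemma adapts the usual argument for the minimum distance of Reed–Muller codes.

**Lemma 3.** *Let $L\ge1$. Let $h$ be a nonzero real function of finitely many features that is a sum of terms, each depending only on a set $T$ with $n_T\le L$. Then $h\neq0$ on at least a fraction $1/L$ of all configurations.*

*Proof.* We use induction on the number of variables. The claim is clear if $h$ is constant. Otherwise there are a variable $i$ and values $v,v'$ such that $h'=h|_{x_i=v}-h|_{x_i=v'}$ is a nonzero function.

Only terms with $i\in T$ contribute to $h'$, and these satisfy $1\le n_{T\setminus\{i\}}\le L/n_i$. By induction, $h'\ne0$ on at least a fraction $n_i/L$ of the configurations of the other variables. For each of these, $h\ne0$ at one or more of the $n_i$ values of $x_i$. ∎

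## References

[Alon and Spencer, 1992] N. Alon and J. Spencer. *The Probabilistic Method.* Wiley, 1992.

[Friedman et al., 1997] N. Friedman, D. Geiger, and M. Goldszmidt. Bayesian network classifiers. *Machine Learning*, 29:131–163, 1997.

[Greiner and Zhou, 2002] R. Greiner and W. Zhou. Structural extension to logistic regression: Discriminative parameter learning of belief net classifiers. In *Proc. AAAI*, 2002.

[Guo et al., 2005] Y. Guo, D. Wilkinson, and D. Schuurmans. Maximum margin Bayesian networks. In *Proc. UAI*, 2005. arXiv:1207.1382.

[Heckerman and Meek, 1997] D. Heckerman and C. Meek. Embedded Bayesian network classifiers. Technical report, Microsoft Research, 1997. arXiv:1910.09715.

[Lauritzen, 1996] S. Lauritzen. *Graphical Models.* Oxford University Press, 1996.

[Roos et al., 2005] T. Roos, H. Wettig, P. Grünwald, P. Myllymäki, and H. Tirri. On discriminative Bayesian network classifiers and logistic regression. *Machine Learning*, 59:267–296, 2005.

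[Varando et al., 2015] G. Varando, C. Bielza, and P. Larrañaga. Decision boundary for discrete Bayesian network classifiers. *Journal of Machine Learning Research*, 16:2725–2749, 2015.

[Wettig et al., 2003] H. Wettig, P. Grünwald, T. Roos, P. Myllymäki, and H. Tirri. When discriminative learning of Bayesian network parameters is easy. In *Proc. IJCAI*, 2003.
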